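\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,times,booktabs,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Exact Memory--Sample Tradeoff\\for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A streaming learner can recover a vector from noiseless Gaussian measurements with little memory and many samples, or with few samples and much memory. Known lower bounds describe this tradeoff only up to constant factors. We determine it to leading order on both sides of quadratic memory. In dimension $d$, for accuracy $\varepsilon=2^{-L}$ and $S$ bits of memory with $d^2+dL\ll S\ll d^2L$, the optimal number of samples is $(1/6+o(1))\,d^3L/S$. The lower bound allows arbitrary update rules and also controls the memory summed over time. It is matched by a learner that stores one ellipsoid at graded precision. For $S=o(d^2)$, we show that $(2-o(1))\,d\ln(1/\varepsilon)$ samples are necessary, uniformly in $\varepsilon$. The Kaczmarz method is therefore optimal, including its constant.
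\end{abstract}

\section{Introduction}\label{sec:intro}

Memory is what separates first-order from second-order learning. A first-order learner keeps its current estimate and little else. A second-order learner also keeps a matrix, which records the directions in which that estimate is already reliable. This matrix lets the learner draw more from each new observation. How many observations a given amount of memory can replace is a basic question of learning theory, and linear regression is its standard test case.

Let $\theta$ be drawn from the uniform distribution $\sigma$ on the unit sphere of $\R^d$, with $d\ge2$. The samples $(x_t,y_t)$ have independent features $x_t\sim\mathcal N(0,I_d)$ and labels $y_t=\langle x_t,\theta\rangle$. A \emph{learner} starts from a fixed state $M_0$ and computes
\begin{equation}\label{eq:learner}
M_t=f_t(M_{t-1},x_t,y_t)\quad(t=1,\ldots,n),\qquad \hat\theta=g(M_n),
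\end{equation}
where $M_t$ takes at most $2^{S_t}$ values. Its memory is $S=\max_t S_t$ bits. The maps $f_t$ and $g$ are arbitrary measurable functions and may depend on a random seed that is independent of the data. The learner has \emph{accuracy} $\varepsilon$ if $\|\hat\theta-\theta\|\le\varepsilon$ with probability at least $1/2$. Unless stated otherwise, $0<\varepsilon\le1/2$ and $L:=\log_2(1/\varepsilon)$. We denote by $n^*(d,S,\varepsilon)$ the least $n$ for which accuracy $\varepsilon$ is possible with $S$ bits.

With unlimited memory, $d$ samples suffice. At the other extreme is the method of \citet{kaczmarz}, which projects the estimate onto each new equation. Its well-known rate \citep{sv} is unaffected by rounding.

\begin{proposition}\label{prop:kaczmarz}
If $S\ge d\log_2(24d/\varepsilon)$, then $n^*(d,S,\varepsilon)\le\lceil 2d\ln(4/\varepsilon)\rceil$.
\end{proposition}

\citet{ssv} proved the first lower bound for this problem at superlinear memory, and left open whether the Kaczmarz rate is optimal. Its order of magnitude was recently shown to be optimal when $S=O(d^2)$ \citep{oai1}. For $S=o(d^2)$, an explicit bound is $n^*\ge2^{-16}dL$ \citep{oai3}.

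Can subquadratic memory save even one percent of the samples? Once memory is large enough to help, what is the best possible use of it? Both questions require the leading constant, which our main result provides.

\begin{theorem}\label{thm:main}
Let $d\to\infty$ and $\varepsilon\to0$, with $S$ and $\varepsilon$ depending on $d$. Then
\begin{equation*}
n^*(d,S,\varepsilon)=
\begin{cases}
(2+o(1))\,d\ln(1/\varepsilon), & \text{if } d\log_2(24d/\varepsilon)\le S\ll d^2,\\[6pt]
\left(\dfrac16+o(1)\right)\dfrac{d^3L}{S}, & \text{if } d^2+dL\ll S\ll d^2L,
\end{cases}
\end{equation*}
where $u\ll v$ means $u/v\to0$.
\end{theorem}

The conditions in the second case have simple meanings. About $dL$ bits are needed to write down the answer. At $S$ of order $d^2$ the formula meets the Kaczmarz rate, and at $S$ of order $d^2L$ it falls to order $d$.

The theorem is assembled from the following contributions:
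\begin{itemize}
\item We measure the progress of a learner by a potential that treats all length scales alike (Section~\ref{sec:potential});
\item We prove non-asymptotic lower bounds for both regimes. In particular, every learner with $n\ll dL$ has $\sum_tS_t\ge(1/6-o(1))\,d^3L$ (Section~\ref{sec:lower});
\item We construct a learner that attains the constant $1/6$ (Section~\ref{sec:upper}).
\end{itemize}
Section~\ref{sec:related} compares these results with earlier work, and Section~\ref{sec:con} lists what remains open. All proofs are in the appendix.

\section{A Potential for Streaming Learners}\label{sec:potential}

This section fixes the probability law used in the lower bounds and defines the quantity that we track along the stream. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats. The letter $C$ denotes an absolute constant that may change from line to line.

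Consider a learner of accuracy $\varepsilon\le1$. By fixing its seed, we may assume that it is deterministic. We extend the stream in both directions with samples that the learner ignores, so that $M_t=M_0$ for $t\le0$ and $M_t=M_n$ for $t\ge n$. An exact label carries infinite information, and so we first add a little noise.

\begin{lemma}\label{lem:noise}
There is $\tau\in(0,1]$ such that the learner satisfies $\|\hat\theta-\theta\|\le\varepsilon$ with probability at least $1/3$ when it is given the labels $y_t=\langle x_t,\theta\rangle+\tau\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$.
\end{lemma}

We have no control over $\tau$, but it cancels from the final bounds. Let $\PP^0$ be the law of the noisy experiment, and let
\begin{equation*}
\PP:=\PP^0\big(\,\cdot\,\big|\,\|\hat\theta-\theta\|\le\varepsilon\big),\qquad\text{so that}\qquad \PP\le3\,\PP^0.
\end{equation*}
In Sections~\ref{sec:potential} and~\ref{sec:lower}, all expectations and information quantities refer to $\PP$.

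A \emph{block} of $a\ge1$ consecutive samples is written $D=(X,Y)\in\R^{a\times d}\times\R^a$. For any random variable $W$, define
\begin{equation*}
K(W):=\E\,\KL\big(\PP_{\theta|W}\,\big\|\,\sigma\big),\qquad
R(D\,|\,W):=\E\,\KL\big(\PP_{D|\theta,W}\,\big\|\,\PP^0_{D|\theta}\big).
\end{equation*}
The first quantity measures what $W$ knows about the parameter. The second measures what $W$ knows about the samples once the parameter is given. By the chain rule,
\begin{equation}\label{eq:chain}
K(W,W')=K(W)+I(\theta;W'\,|\,W),\qquad
R(D\,|\,W,W')=R(D\,|\,W)+I(D;W'\,|\,\theta,W).
\end{equation}
For constant $W$, both $K(W)$ and $R(D\,|\,W)$ are at most $\ln3$.

A \emph{cover} is a random pair $B=(z,\rho)\in\R^d\times(0,\infty)$, on any extension of the probability space, such that $\rho$ is bounded and
\begin{equation*}
\tau^2+\|\theta-z\|^2\le\rho^2.
\end{equation*}
It is a hint about the location of $\theta$ and is used only in the analysis. The \emph{trivial cover} is $(0,\sqrt2)$. For $b\ge0$, our potential is
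\begin{equation}\label{eq:psi}
\Psi_b(W):=\inf_{B}\big\{K(W,B)+b\,\E\ln\rho\big\}.
\end{equation}
We call the expression in braces the \emph{cost} of $B$. A cover is \emph{$\Delta$-optimal} if its cost is within $\Delta$ of the infimum.

The cost depends only on the law of $(\theta,W,B)$. We may therefore always take $B$ to be \emph{drawn from $(\theta,W)$}, that is, conditionally independent of everything else given $(\theta,W)$. We use the same kernel under $\PP^0$, completed by the trivial cover where it is undefined. This preserves $\PP\le3\PP^0$. Note also that $\Psi_b(W)\le\Psi_b(W')$ whenever $W$ is a function of $W'$.

For intuition, suppose that the posterior given $W$ is uniform on an ellipsoid with semi-axes $e^{-w_1}\ge e^{-w_2}\ge\cdots$. A good cover then has radius about $e^{-w_b}$, and $\Psi_b(W)$ is about $\sum_{j>b}w_j$. The potential thus counts the precision reached outside the $b$ least certain directions. Our proofs make no assumption on the shape of the posterior.

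\begin{lemma}\label{lem:range}
Let $0\le b\le d-2$. Then
\begin{equation}\label{eq:ends}
\Psi_b(M_0)\le b+2\qquad\text{and}\qquad\Psi_b(M_n)\ge(d-1-b)\ln(1/\varepsilon)-\ln d.
\end{equation}
If $D$ is a block of $a$ samples with $a+b\le d-2$, then for every $W$,
\begin{equation}\label{eq:floor}
\Psi_b(W,D)\ge a\ln(1/\tau)-Cd.
\end{equation}
\end{lemma}

By \eqref{eq:ends}, an accurate learner must raise the potential by a definite amount. The next lemma bounds the effect of new samples before they are compressed into the state.

\begin{lemma}\label{lem:fresh}
Let $D$ be a block of $a$ samples that arrive after time $t$, and let $B$ be a cover drawn from $(\theta,M_t)$. Then
\begin{equation}\label{eq:freshI}
I(\theta;D\,|\,M_t,B)\le a\,\E\ln(\rho/\tau)+C\sqrt a.
\end{equation}
Consequently, for every $b\ge0$,
\begin{equation}\label{eq:freshPsi}
\Psi_b(M_t,D)\le\Psi_{a+b}(M_t)+a\ln(1/\tau)+C\sqrt a.
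\end{equation}
\end{lemma}

Apart from the term in $\tau$, fresh samples can do no more than shift the index of the potential. Samples that the learner has already processed behave differently, and we charge the difference to memory.

\section{The Lower Bounds}\label{sec:lower}

Both lower bounds examine \emph{replicas}, which are independent draws from a posterior distribution of $\theta$. We first give two facts about replicas and then treat the two regimes in turn.

\subsection{Posterior Replicas}

A nearly optimal cover leaves $\theta$ spread out at scale $\rho$. If $\theta$ were much closer than $\rho$ to a low-dimensional subspace, then describing its position along that subspace would give a cheaper cover.

\begin{lemma}\label{lem:spread}
Let $B=(z,\rho)$ be $\Delta$-optimal for $\Psi_b(W)<\infty$. Let $V$ be a random affine subspace of dimension at most $j$, and put
\begin{equation*}
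\delta:=\sqrt{\tau^2+\dist(\theta,V)^2},\qquad \ell:=\max\{0,\ln(\rho/\delta)\}.
\end{equation*}
Then, for every $\gamma\in(0,1]$,
\begin{equation*}
(b-j-1)\,\E\ell\le\Delta+I(\theta;V\,|\,W,B)+2b\gamma+(j+1)\ln(3/\gamma).
\end{equation*}
\end{lemma}

Replicas that fit the same samples and are spread out reveal much about those samples, because the features must be almost orthogonal to all their differences.

\begin{lemma}\label{lem:replica}
Let $D$ be a block of $k$ samples. Let $\theta_0=\theta$, and let $\theta_1,\ldots,\theta_r$ be random vectors such that each $(\theta_i,D)$ has the law of $(\theta,D)$. Let $V_i$ be the affine hull of $\theta_0,\ldots,\theta_{i-1}$, and put $\delta_i:=\sqrt{\tau^2+\dist(\theta_i,V_i)^2}$. Then
\begin{equation*}
R(D\,|\,\theta_1,\ldots,\theta_r)\ge\sum_{i=1}^r\Big(k\,\E\ln(\delta_i/\tau)-\frac k2-C\sqrt k\Big).
\end{equation*}
\end{lemma}

\subsection{Superquadratic Memory}

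The following inequality is the core of the paper. A single state must pay, all at once, for the recent growth of a whole family of potentials.

\begin{theorem}\label{thm:master}
Let $k\ge1$ be an integer with $J:=\lfloor(d-3)/k\rfloor\ge3$. Then, at every time $T$,
\begin{equation*}
k\sum_{m=3}^{J}\Big(\Psi_{mk}(M_T)-\Psi_{mk}\big(M_{T-(m-2)k}\big)\Big)\le\Big(1+\frac1d\Big)H(M_T)+\frac{Cd^3}{k}.
\end{equation*}
\end{theorem}

\begin{remark}
The potential with index $b$ is compared over a time lag of about $b$. The proof reveals the recent blocks in reverse order. For each block it draws replicas at many scales, one scale for each index, and applies Lemma~\ref{lem:replica} to all of them together. In this way each bit of the state is charged only once.
\end{remark}

When we sum over $T$, the left-hand side telescopes. The index $b$ contributes its lag $b$ times its total growth $(d-b)\ln(1/\varepsilon)$. Since $\int_0^db(d-b)\dd b=d^3/6$, we arrive at the following bound.

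\begin{theorem}\label{thm:cumulative}
Every learner with $n$ samples and accuracy $\varepsilon$ satisfies
\begin{equation*}
\sum_{t=1}^{n-1}S_t\ \ge\ \left(\frac16-C\sqrt{\frac{n+d}{dL}}-\frac Cd\right)d^3L.
\end{equation*}
\end{theorem}

\begin{remark}
After $t\le d$ equations, Gaussian elimination holds about $t(d-t)$ coefficients. At $L$ bits each, their sum over time is about $d^3L/6$. Theorem~\ref{thm:cumulative} shows that no learner with $n+d\ll dL$ improves on this count, however it encodes its state.
\end{remark}

\subsection{Subquadratic Memory}

Below quadratic memory we need only one potential, with $b\ll d$. We use blocks and numbers of replicas that are much smaller than $b$. Lemma~\ref{lem:spread} then shows that $\delta_i$ is almost as large as $\rho$. The only remaining difference between \eqref{eq:freshI} and Lemma~\ref{lem:replica} is the term $k/2$, so the learner gains at most about half a nat per sample.

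\begin{theorem}\label{thm:small}
Every learner with $n$ samples, $S$ bits of memory and accuracy $\varepsilon$ satisfies
\begin{equation*}
n\ \ge\ \left(2-C\max\Big\{\frac S{d^2},\frac1d\Big\}^{1/9}\right)d\ln(1/\varepsilon).
\end{equation*}
\end{theorem}

\begin{remark}
The relative error does not depend on $\varepsilon$. The bound therefore stays sharp when $n/d$ grows with the dimension, for instance when $\varepsilon=\exp(-\sqrt d)$.
\end{remark}

\section{A Learner with Graded Precision}\label{sec:upper}

Gaussian elimination has the optimal memory summed over time, but it uses that memory unevenly. Its peak is $d^2/4$ coefficients, against an average of $d^2/6$. Restarting it on the residual after every $d$ samples would thus lead to the constant $1/4$. To reach $1/6$, we keep all stages of the elimination in progress at once, each at its own scale.

Let $d=Jk$ and $q=2^{-v}$, where $J\ge2$, $k$ and $v$ are positive integers. Let $\ball$ be the unit ball of $\R^d$, and put
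\begin{equation*}
\Lambda:=\mathrm{diag}\big(I_k,\,qI_k,\,\ldots,\,q^{J-1}I_k\big).
\end{equation*}
The learner stores a center $c$ and an orthogonal matrix $U=[U_1\cdots U_J]$, with $k$ columns in each $U_j$, such that
\begin{equation}\label{eq:invariant}
\theta\in c+\rho\,U\Lambda\ball.
\end{equation}
The radius $\rho$ follows a fixed schedule. The orientation of the $i$'th group of axes relative to the $j$'th matters only to $|i-j|v$ bits, which gives the next lemma.

\begin{lemma}\label{lem:codebook}
There is a set $\mathcal U$ of orthogonal matrices with
\begin{equation*}
\log_2|\mathcal U|\le\frac{Jvd^2}{6}+d^2\log_2(3J)
\end{equation*}
such that every orthogonal $U$ satisfies $U\Lambda\ball\subseteq3\,\tilde U\Lambda\ball$ for some $\tilde U\in\mathcal U$.
\end{lemma}

The learner starts with $c=0$, $\rho=q^{1-J}$ and any $U\in\mathcal U$. While $\rho>\varepsilon$, it repeats the following round.
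\begin{enumerate}
\item Read $k+\lceil k/J\rceil$ samples. Store their features as the rows of $\tilde X$, and their residuals $(y_t-\langle x_t,c\rangle)/\rho$ as a vector $\tilde r$. Each entry is rounded to the nearest multiple of $q^J$.
\item Solve for the widest group of axes. With $G:=U_1(\tilde XU_1)^{+}$, where $+$ denotes the pseudoinverse, replace $c$ by $c+\rho G\tilde r$ rounded to within $\varepsilon q^J$.
\item Put $P:=I-G\tilde X$. Take an orthogonal $U'$ such that, for each $j<J$, the span of $U'_1,\ldots,U'_j$ contains the columns of $PU_2,\ldots,PU_{j+1}$.
\item Replace $U$ by an element of $\mathcal U$ that covers $U'$ as in Lemma~\ref{lem:codebook}, and replace $\rho$ by $2^{C_J}q\rho$. Discard $\tilde X$ and $\tilde r$.
\end{enumerate}
Here $C_J$ is the constant in the next theorem. The output is the last center.

\begin{theorem}\label{thm:upper}
For every $J\ge2$ there is a constant $C_J$ with the following property. If $d=Jk\ge C_J$ and $v\ge2C_J$, then the learner above uses at most
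\begin{equation*}
\Big(\frac J6+3\Big)vd^2+C_Jd^2+dL\ \text{ bits}\qquad\text{and}\qquad N:=\left\lceil\frac{L+Jv}{v-C_J}\right\rceil\ \text{ rounds}.
\end{equation*}
For every unit vector $\theta$, its error exceeds $\varepsilon$ with probability at most $C_JNe^{-d/C_J}$.
\end{theorem}

A round uses about $d/J$ samples and gains about $v$ bits of accuracy, while the memory is about $Jvd^2/6$. For large $J$, the product of samples and memory is therefore close to $d^3L/6$. Together with Section~\ref{sec:lower} and Proposition~\ref{prop:kaczmarz}, this yields Theorem~\ref{thm:main}.

\section{Related Work}\label{sec:related}

\citet{raz} proved that learning parities requires quadratic memory or exponentially many samples, and \citet{grt} extended this to a large class of discrete problems. For real-valued data, \citet{sd} studied sparse regression under memory constraints, and \citet{dks} proved quadratic space bounds for linear prediction on worst-case streams. For our model, \citet{ssv} showed that $d^2/4$ bits force $\Omega(d\log\log(1/\varepsilon))$ samples when $\varepsilon$ is small enough.

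The closest results are in three recent preprints. \citet{oai1} proves that $Ad^2$ bits force $\Omega_A(dL)$ samples for every fixed $A$. \citet{oai3} gives the bound $2^{-16}dL$ for $S=o(d^2)$. \citet{oai2} uses posterior replicas to bound the information in a message about $\Theta(d)$ measurements, conditionally on an independent projection of $\theta$ that only the analyst sees. For an $S$-bit message, the main terms of that bound are $O(S/d+d)$, which is the right order for both of our regimes. We take from that work the use of replicas and of side information for the analyst, and $\Psi_b$ plays the role of its conditional information. Our contribution is the leading constants, which come from the variational form \eqref{eq:psi}, from Theorem~\ref{thm:master}, and from the matching learner.

Exact constants are known for restricted classes of algorithms when $n/d$ is bounded. \citet{manoel} analyze mini-batch procedures that pass only marginals from one batch to the next, and \citet{cmw} find the optimal error of general first-order methods. We restrict only the number of states.

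Several of our tools have classical counterparts. The proof of \eqref{eq:floor} is the energy argument of \citet{kaufman}. Describing a $b$-dimensional projection by an optimization over scales is the idea behind the dimension profiles of \citet{fh}. Lemma~\ref{lem:spread} is close in spirit to the pinning lemma of \citet{montanari}, in which a little side information regularizes a posterior. \citet{wwd} use a smoothed entropy as a potential for streaming mean estimation. Memory summed over time has been studied in cryptography and complexity theory \citep{as,bk}. Finally, solving for rescaled residuals at limited precision is iterative refinement \citep{moler}.

\section{Conclusion}\label{sec:con}

We determined the leading term of the sample complexity of noiseless Gaussian regression in two ranges of memory. Below $d^2$ bits, extra memory gives no first-order gain over the Kaczmarz method. Above $d^2$ bits, the optimal product of samples and memory is $d^3\log_2(1/\varepsilon)/6$. The central step, Theorem~\ref{thm:master}, charges the progress at all scales to a single state.

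We do not determine the constants in the transition windows, where $S$ is of order $d^2$ or $d^2L$, or is close to the size of the answer. Our learner also searches the set $\mathcal U$, which the model \eqref{eq:learner} allows at no cost, and we make no claim about its running time.

\newpage
\appendix
\part*{Appendix}

The proofs follow the order of the main text, except that Theorem~\ref{thm:main} is assembled last. We use the following standard facts.
\begin{itemize}
\item The Donsker--Varadhan inequality: $\KL(P\|Q)\ge\E_P\ln w-\ln\E_Qw$ for every bounded function $w\ge0$.
\item A ball of radius $u$ in $\R^j$ has an $s$-net of size at most $(3u/s)^j$ when $s\le u$.
\item If $\chi$ has the $\chi^2_a$ distribution under $\PP^0$, then
\begin{equation}\label{eq:chi}
|\E\chi-a|\le3\,\E^0|\chi-a|\le3\sqrt{2a}.
\end{equation}
\end{itemize}

\section{List of Symbols}

\begin{center}
\begin{tabular}{lll}
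\toprule
Symbol & Meaning & Defined\\
\midrule
$\sigma$ & Uniform distribution on the unit sphere & Section~\ref{sec:intro}\\
$M_t$, $S_t$ & State at time $t$ and its size in bits & Eq.~\eqref{eq:learner}\\
$L$ & Bits of accuracy, $\log_2(1/\varepsilon)$ & Section~\ref{sec:intro}\\
$\tau$ & Auxiliary noise level & Lemma~\ref{lem:noise}\\
$\PP^0$, $\PP$ & Law before and after conditioning on success & Section~\ref{sec:potential}\\
$K(W)$ & Information in $W$ about $\theta$ & Section~\ref{sec:potential}\\
$R(D\,|\,W)$ & Information in $W$ about a block $D$, given $\theta$ & Section~\ref{sec:potential}\\
$B=(z,\rho)$ & Cover & Section~\ref{sec:potential}\\
$\Psi_b$ & Potential with index $b$ & Eq.~\eqref{eq:psi}\\
$\Lambda$, $\mathcal U$ & Shape and stored orientations of the ellipsoid & Section~\ref{sec:upper}\\
$\|\cdot\|$ & Euclidean norm of a vector, operator norm of a matrix & \\
\bottomrule
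\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:kaczmarz}}

\begin{proof}
Let $\kappa=\varepsilon/(8d)$ and fix a $\kappa$-net of the unit ball with at most $(24d/\varepsilon)^d$ points. Start from $c_0=0$. To obtain $c_t$, project $c_{t-1}$ onto the hyperplane $\{c:\langle x_t,c\rangle=y_t\}$, project the result onto the unit ball, and round it to the net.

The first projection multiplies the expected squared error by $1-1/d$, and the second does not increase the error. Hence $u_t:=(\E\|c_t-\theta\|^2)^{1/2}$ satisfies $u_t\le(1-\frac1{2d})u_{t-1}+\kappa$. For $n=\lceil2d\ln(4/\varepsilon)\rceil$ we get $u_n\le e^{-n/(2d)}+2d\kappa\le\varepsilon/2$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
A noiseless sample $(x,y)$ has a Lebesgue density on $\R^{d+1}$. Fix a time $t$ and a state $m$. The function $f_t(m,\cdot,\cdot)$ takes finitely many values, and translation is continuous in $L^1_{\mathrm{loc}}$. Hence the probability that $f_t(m,x,y+\tau\xi)\ne f_t(m,x,y)$ tends to $0$ with $\tau$. There are finitely many pairs $(t,m)$. For small $\tau$, the noisy and noiseless runs therefore agree with probability at least $5/6$.
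\end{proof}

\subsection{Proof of Lemma~\ref{lem:range}}

\begin{proof}
We first record that
\begin{equation}\label{eq:cap}
\sigma\{\theta':\|\theta'-z\|\le u\}\le u^{d-1}\qquad\text{for all }z\in\R^d,\ u>0.
\end{equation}
For $u<1$, the set lies in a cap of angular radius $\arcsin u$. The substitution $\sin\varphi=u\sin\varphi'$ gives $\int_0^{\arcsin u}\sin^{d-2}\varphi\dd\varphi\le u^{d-1}\int_0^{\pi/2}\sin^{d-2}\varphi'\dd\varphi'$, which proves \eqref{eq:cap}. By comparing distribution functions, it follows that every set $A$ with $\sigma(A)\le u^{d-1}$ satisfies
\begin{equation}\label{eq:energy}
\int_A\|\theta'-z\|^{-b}\dd\sigma(\theta')\le(d-1)\int_0^u s^{d-2-b}\dd s\le d\,u^{d-1-b}\qquad(0\le b\le d-2).
\end{equation}

The trivial cover gives $\Psi_b(M_0)\le\ln3+b\ln\sqrt2\le b+2$.

Next, let $B=(z,\rho)$ be any cover, and let $A=\{\theta':\|\theta'-\hat\theta\|\le\varepsilon\}$. Under $\PP$ we have $\theta\in A$. Apply the Donsker--Varadhan inequality, conditionally on $(M_n,B)$, with
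\begin{equation*}
w(\theta')=\rho^{-b}\,\mathbf 1\{\|\theta'-z\|\le\rho\}\,\mathbf 1_A(\theta')\le\|\theta'-z\|^{-b}\,\mathbf 1_A(\theta').
\end{equation*}
By \eqref{eq:cap} and \eqref{eq:energy}, it gives $K(M_n,B)\ge-b\,\E\ln\rho-\ln(d\,\varepsilon^{d-1-b})$. This proves \eqref{eq:ends}.

For \eqref{eq:floor}, condition on $(W,D,B)$ and take
\begin{equation*}
w(\theta')=\rho^{-b}\,\mathbf 1\{\|\theta'-z\|\le\rho\}\,\exp\big(-\|Y-X\theta'\|^2/(2\tau^2)\big).
\end{equation*}
With \eqref{eq:chi}, we obtain $K(W,D,B)+b\,\E\ln\rho\ge-Ca-\E\ln\int w\dd\sigma$. On the support of $w$ we have $\rho\ge\|\theta'-\theta\|/2$. Moreover, for a standard Gaussian $\zeta$ and all real $\mu$ and $s$,
\begin{equation}\label{eq:gauss}
\E\exp\big(-(\mu-s\zeta)^2/(2\tau^2)\big)\le\frac{\tau}{\sqrt{\tau^2+s^2}}.
\end{equation}
We use Jensen's inequality, then $\PP\le3\PP^0$, then \eqref{eq:gauss} for each of the $a$ samples, and finally \eqref{eq:energy} with $u=1$:
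\begin{equation*}
\E\ln\int w\dd\sigma\le\ln\left(3\cdot2^b\,\tau^a\,\E^0\!\int\|\theta'-\theta\|^{-a-b}\dd\sigma(\theta')\right)\le\ln\big(3\cdot2^b\,\tau^a d\big).
\end{equation*}
This proves \eqref{eq:floor}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fresh}}

\begin{proof}
Under $\PP^0$, the block $D$ is independent of $(M_t,B)$ given $\theta$. The relative entropy between the laws of $(\theta,M_t,B,D)$ under $\PP$ and $\PP^0$ is at most $\ln3$. By the chain rule,
\begin{equation}\label{eq:Rfresh}
R(D\,|\,M_t,B)\le\ln3.
\end{equation}
Let $Q_B$ be the law under which $X$ is standard Gaussian and $Y\sim\mathcal N(Xz,\rho^2I_a)$ given $X$. It depends only on $B$, so
\begin{align*}
I(\theta;D\,|\,M_t,B)&\le\E\,\KL\big(\PP_{D|\theta,M_t,B}\,\big\|\,Q_B\big)\\
&=R(D\,|\,M_t,B)+a\,\E\ln\frac\rho\tau+\E\frac{\|Y-Xz\|^2}{2\rho^2}-\E\frac{\|Y-X\theta\|^2}{2\tau^2}.
\end{align*}
Under $\PP^0$, both $\|Y-Xz\|^2/(\tau^2+\|\theta-z\|^2)$ and $\|Y-X\theta\|^2/\tau^2$ have the $\chi^2_a$ distribution. Since $B$ is a cover, \eqref{eq:chi} bounds the last two terms together by $3\sqrt{2a}$. This proves \eqref{eq:freshI}.

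By \eqref{eq:chain} and \eqref{eq:freshI},
\begin{equation*}
K(M_t,D,B)+b\,\E\ln\rho\le K(M_t,B)+(a+b)\,\E\ln\rho+a\ln(1/\tau)+C\sqrt a.
\end{equation*}
Taking the infimum over $B$ gives \eqref{eq:freshPsi}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spread}}

\begin{proof}
The variable $\ell$ is bounded, because $\rho$ is bounded and $\delta\ge\tau$. Put $\nu=\lfloor\ell/\gamma\rfloor$ and $\rho_1=\rho e^{-\gamma\nu}$. We construct another cover $B'=(z',\rho')$.

If $\nu=0$, let $B'=B$. If $\nu\ge1$, then $\delta\le\rho_1$. The projection of $\theta$ onto $V$ lies in the ball of $V$ that has radius $\rho$ and is centered at the projection of $z$. Take a $\gamma\rho_1$-net of this ball, determined by $(B,V,\nu)$, with at most $(3e^{\gamma\nu}/\gamma)^j$ points. Let $z'$ be the net point nearest to $\theta$, and let $\rho'=(1+\gamma)\rho_1$. Then
\begin{equation*}
\tau^2+\|\theta-z'\|^2\le\delta^2+\gamma^2\rho_1^2\le\rho'^2,
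\end{equation*}
so $B'$ is a cover. In both cases, $\ln\rho'\le\ln\rho-\ell+2\gamma$.

Comparison with the geometric distribution of ratio $e^{-\gamma}$ gives $H(\nu)\le\gamma\,\E\nu-\ln(1-e^{-\gamma})\le\E\ell+\ln(3/\gamma)$. Adding the entropy of the net point,
\begin{equation*}
H(B'\,|\,B,V)\le(j+1)\big(\E\ell+\ln(3/\gamma)\big).
\end{equation*}
By \eqref{eq:chain},
\begin{equation*}
K(W,B')\le K(W,B,V,B')\le K(W,B)+I(\theta;V\,|\,W,B)+H(B'\,|\,B,V).
\end{equation*}
The cost of $B'$ is at least the cost of $B$ minus $\Delta$. Hence
\begin{equation*}
-\Delta\le I(\theta;V\,|\,W,B)+(j+1)\big(\E\ell+\ln(3/\gamma)\big)-b\,\E\ell+2b\gamma,
\end{equation*}
which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:replica}}

\begin{proof}
Fix $\theta_0,\ldots,\theta_r$ and put
\begin{equation*}
w(D)=\exp\Big(-\sum_{i=1}^r\frac{\|Y-X\theta_i\|^2}{2\tau^2}\Big).
\end{equation*}
Under $\PP^0_{D|\theta}$, a sample satisfies $y-\langle x,\theta_i\rangle=\tau\xi-\langle x,\theta_i-\theta_0\rangle$. By Gram--Schmidt orthogonalization, we can write $\langle x,\theta_i-\theta_0\rangle$ as $\dist(\theta_i,V_i)\,\zeta_i$ plus a linear combination of $\zeta_1,\ldots,\zeta_{i-1}$. Here $\xi,\zeta_1,\ldots,\zeta_r$ are independent standard Gaussians.

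Integrate over $\zeta_r,\ldots,\zeta_1$ in this order and use \eqref{eq:gauss} each time. As the $k$ samples are independent, the mean of $w$ under $\PP^0_{D|\theta}$ is at most $\prod_i(\tau/\delta_i)^k$. The Donsker--Varadhan inequality gives
\begin{equation*}
R(D\,|\,\theta_1,\ldots,\theta_r)\ge\sum_{i=1}^r\Big(k\,\E\ln\frac{\delta_i}\tau-\E\frac{\|Y-X\theta_i\|^2}{2\tau^2}\Big).
\end{equation*}
Since $(\theta_i,D)$ has the law of $(\theta,D)$, the last expectation is at most $k/2+C\sqrt k$ by \eqref{eq:chi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

\begin{proof}
Write $h=H(M_T)$. For $\alpha=1,\ldots,J-2$, let $D_\alpha$ be the block of the $k$ samples with indices in $(T-\alpha k,\,T-(\alpha-1)k]$. Put $W_0=M_T$ and $W_\alpha=(M_T,D_1,\ldots,D_\alpha)$, and define
\begin{equation*}
\psi(\alpha,\beta):=\Psi_{\beta k}(W_\alpha)-\alpha k\ln(1/\tau).
\end{equation*}
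In Steps 1 to 3 we fix $\alpha$ and prove that
\begin{equation}\label{eq:exchange}
k\sum_{\beta=2}^{J-\alpha}\big(\psi(\alpha-1,\beta+1)-\psi(\alpha,\beta)\big)\le R(D_\alpha\,|\,W_{\alpha-1})+Cd^2+\frac h{d^2}.
\end{equation}
We abbreviate $W=W_{\alpha-1}$ and $D=D_\alpha$, so that $W_\alpha=(W,D)$. The index $\beta$ runs from $2$ to $J-\alpha$.

\paragraph{Step 1: covers with little entropy given $\theta$.}
Let $a=\alpha k$ and $b=\beta k$, so that $a+b+1\le d-2$. Apply \eqref{eq:freshPsi} to $(D_1,\ldots,D_\alpha)$ at a negative time that precedes these samples, and use the trivial cover. Adding $M_T$ raises the potential by at most $h$. Together with \eqref{eq:floor}, this gives
\begin{equation}\label{eq:twosided}
\Psi_b(W_\alpha)\le a\ln(1/\tau)+h+Cd,\qquad\Psi_{b+1}(W_\alpha)\ge a\ln(1/\tau)-Cd.
\end{equation}

Take a $1$-optimal cover $(z,\rho)$ for $\Psi_b(W_\alpha)$, drawn from $(\theta,W_\alpha)$. Replacing it by the trivial cover whenever $\rho>2$ does not increase its cost, so we may assume $\rho\le2$. Let $u=2^{1-\nu}$, with an integer $\nu\ge0$, satisfy $\rho\le u<2\rho$. Let $z_\beta$ be the point nearest to $z$ in a fixed maximal $u$-separated subset of $\R^d$, and let $\rho_\beta=2u$.

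Then $B_\beta:=(z_\beta,\rho_\beta)$ is a cover. It is a function of $(z,\rho)$, and $\rho_\beta\le4\rho$. Hence it is $Cd$-optimal for $\Psi_b(W_\alpha)$. Using the same cover for the index $b+1$, we get
\begin{equation*}
\Psi_{b+1}(W_\alpha)\le\Psi_b(W_\alpha)+Cd+\E\ln\rho_\beta.
\end{equation*}
By \eqref{eq:twosided}, $\E\ln(1/\rho_\beta)\le h+Cd$. Therefore
\begin{equation*}
H(\nu)\le1+\ln(1+\E\nu)\le C+\ln(d^3+h)\le Cd+h/d^3.
\end{equation*}
Given $\theta$ and $\nu$, the center $z_\beta$ is one of at most $5^d$ points, since it lies within $2u$ of $\theta$. Writing $\mathbf B=(B_\beta)_\beta$ and using $J\le d$, we conclude that
\begin{equation}\label{eq:coverentropy}
H(\mathbf B\,|\,\theta)\le Cd^2+h/d^2.
\end{equation}

\paragraph{Step 2: replicas at all scales.}
For $\beta=2,\ldots,J-\alpha$, in this order, draw $k$ replicas of \emph{type} $\beta$ from $\PP_{\theta|W,D,B_\beta}$, each with new independent randomness. Call all these replicas $\theta_1,\ldots,\theta_r$, where $r\le d$. Define $V_i$ and $\delta_i$ as in Lemma~\ref{lem:replica}.

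Let $\theta_i$ have type $\beta$. Then $(\theta_i,W,D,B_\beta)$ has the law of $(\theta,W,D,B_\beta)$. Given $(W,D,B_\beta)$, the replica $\theta_i$ is independent of $\mathbf B$ and of $\theta_{<i}:=(\theta_0,\ldots,\theta_{i-1})$, and hence of $V_i$. Also, $\dim V_i\le(\beta-1)k-1$. We apply Lemma~\ref{lem:spread} to $\theta_i$ with $b=\beta k$, $j=(\beta-1)k-1$, $\gamma=1$ and $\Delta=Cd$. Its mutual information term vanishes, so
\begin{equation*}
k\,\E\ln(\rho_\beta/\delta_i)\le Cd.
\end{equation*}
Lemma~\ref{lem:replica} now gives
\begin{equation}\label{eq:Rlower}
R(D\,|\,\theta_1,\ldots,\theta_r)\ge k^2\sum_\beta\E\ln(\rho_\beta/\tau)-Cd^2.
\end{equation}

In the other direction, \eqref{eq:chain} gives
\begin{align*}
R(D\,|\,\theta_1,\ldots,\theta_r)&\le R(D\,|\,W,\mathbf B,\theta_1,\ldots,\theta_r)\\
&\le R(D\,|\,W)+H(\mathbf B\,|\,\theta)+\sum_{i=1}^rI(\theta_i;D\,|\,W,\mathbf B,\theta_{<i}).
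\end{align*}
For $\theta_i$ of type $\beta$, the conditional independence above implies
\begin{equation*}
I(\theta_i;D\,|\,W,\mathbf B,\theta_{<i})\le I(\theta_i;D,\mathbf B,\theta_{<i}\,|\,W,B_\beta)=I(\theta_i;D\,|\,W,B_\beta)=I(\theta;D\,|\,W,B_\beta).
\end{equation*}
Combining these bounds with \eqref{eq:coverentropy} and \eqref{eq:Rlower}, we obtain
\begin{equation}\label{eq:deficit}
k\sum_\beta\Big(k\,\E\ln(\rho_\beta/\tau)-I(\theta;D\,|\,W,B_\beta)\Big)\le R(D\,|\,W)+Cd^2+\frac h{d^2}.
\end{equation}

\paragraph{Step 3: removing the block.}
We use $B_\beta$ as a cover for $\Psi_{(\beta+1)k}(W)$. By \eqref{eq:chain} and the $Cd$-optimality of $B_\beta$,
\begin{align*}
\Psi_{(\beta+1)k}(W)&\le K(W,D,B_\beta)-I(\theta;D\,|\,W,B_\beta)+(\beta+1)k\,\E\ln\rho_\beta\\
&\le\Psi_{\beta k}(W,D)+Cd+k\,\E\ln\rho_\beta-I(\theta;D\,|\,W,B_\beta).
\end{align*}
Equivalently,
\begin{equation*}
\psi(\alpha-1,\beta+1)-\psi(\alpha,\beta)\le Cd+k\,\E\ln(\rho_\beta/\tau)-I(\theta;D\,|\,W,B_\beta).
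\end{equation*}
Multiply by $k$ and sum over $\beta$. Since $Jk\le d$, \eqref{eq:deficit} gives \eqref{eq:exchange}.

\paragraph{Step 4: summing over the blocks.}
Sum \eqref{eq:exchange} over $\alpha=1,\ldots,J-2$. Under $\PP^0$ the blocks are independent given $\theta$, so the chain rule gives
\begin{equation*}
\sum_\alpha R(D_\alpha\,|\,W_{\alpha-1})=R(D_1,\ldots,D_{J-2}\,|\,M_T)\le\ln3+h.
\end{equation*}
On the left, the terms with $\alpha+\beta=m$ telescope to $\psi(0,m)-\psi(m-2,2)$. Hence
\begin{equation*}
k\sum_{m=3}^J\big(\psi(0,m)-\psi(m-2,2)\big)\le\Big(1+\frac1d\Big)h+\frac{Cd^3}k.
\end{equation*}
By definition, $\psi(0,m)=\Psi_{mk}(M_T)$. Moreover, $W_{m-2}$ is a function of $M_{T-(m-2)k}$ and the $(m-2)k$ samples that follow this state. By \eqref{eq:freshPsi},
\begin{equation*}
\psi(m-2,2)\le\Psi_{mk}\big(M_{T-(m-2)k}\big)+C\sqrt d.
\end{equation*}
Substituting these two facts completes the proof.
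\end{proof}

\subsection{Proof of Theorem~\ref{thm:cumulative}}

\begin{proof}
Put $\lambda=\sqrt{(n+d)/(dL)}$ and $k=\lceil\lambda d\rceil$. We may assume $\lambda+1/d\le1/10$, since otherwise the claim is trivial for large $C$. Then $k\le d/10$ and $J=\lfloor(d-3)/k\rfloor\ge3$.

We modify the last step of the learner. It projects $\hat\theta$ onto the unit ball, rounds it to an $\varepsilon$-net, and keeps only the net point. The modified learner has accuracy $2\varepsilon$, and $H(M_T)\le d\ln(3/\varepsilon)\le CdL$ for $T\ge n$. For $T<n$, we still have $H(M_T)\le S_T\ln2$.

Sum Theorem~\ref{thm:master} over $T=1,\ldots,n+d$. For a lag $a\le d$ and an index $b\le d-2$, \eqref{eq:ends} gives
\begin{equation*}
\sum_{T=1}^{n+d}\big(\Psi_b(M_T)-\Psi_b(M_{T-a})\big)=a\big(\Psi_b(M_n)-\Psi_b(M_0)\big)\ge a\big((d-1-b)\ln(1/\varepsilon)-Cd\big).
\end{equation*}
We take $a=(m-2)k$ and $b=mk$. Comparison with $\int_0^db(d-b)\dd b$ shows that
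\begin{equation*}
k\sum_{m=3}^J(m-2)k\,(d-1-mk)\ge\frac{d^3}6-Ckd^2.
\end{equation*}
Therefore
\begin{equation*}
\Big(\frac{d^3}6-Ckd^2\Big)\ln\frac1\varepsilon-Cd^3\le\Big(1+\frac1d\Big)\ln2\sum_{t=1}^{n-1}S_t+Cd^2L+\frac{C(n+d)d^3}k.
\end{equation*}
Finally, $kd^2L\le(\lambda+1/d)\,d^3L$ and $d^3\le(n+d)d^3/k\le\lambda d^3L$. Dividing by $(1+1/d)\ln2$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

\begin{proof}
Put $\gamma=\max\{S/d^2,1/d\}^{1/9}$, $k=\lceil\gamma^3d\rceil$ and $b=\lceil\gamma d\rceil$. We may assume that $\gamma$ is below a small absolute constant. Since $d\ge\gamma^{-9}$,
\begin{equation}\label{eq:params}
S\le\gamma^3k^2,\qquad\sqrt k\le\gamma^3k,\qquad k\le2\gamma^2b,\qquad4k\le b\le d-2.
\end{equation}

Fix a time $t$ and let $D$ be the block of the next $k$ samples. Let $B=(z,\rho)$ be a $1$-optimal cover for $\Psi_b(M_t)$, drawn from $(\theta,M_t)$, and write $Z=(M_t,B)$. Draw independent replicas $\theta_1,\ldots,\theta_k$ from $\PP_{\theta|Z,D}$. With $\theta_0$, $V_i$ and $\delta_i$ as in Lemma~\ref{lem:replica}, and $\theta_{<i}=(\theta_0,\ldots,\theta_{i-1})$, put
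\begin{equation*}
I_i=I(\theta_i;\theta_{<i}\,|\,Z),\qquad\ell_i=\E\max\{0,\ln(\rho/\delta_i)\}.
\end{equation*}
Let $\bar I$ and $\bar\ell$ be their averages over $i=1,\ldots,k$. We bound each average in terms of the other.

Given $(Z,D)$, the replica $\theta_i$ is independent of $\theta_{<i}$. Hence $I(\theta_i;D\,|\,Z,\theta_{<i})=I(\theta;D\,|\,Z)-I_i$. By \eqref{eq:chain} and \eqref{eq:Rfresh},
\begin{equation*}
R(D\,|\,\theta_1,\ldots,\theta_k)\le R(D\,|\,Z,\theta_1,\ldots,\theta_k)\le\ln3+k\big(I(\theta;D\,|\,Z)-\bar I\big).
\end{equation*}
We bound the left side by Lemma~\ref{lem:replica} and the right side by \eqref{eq:freshI}. This gives
\begin{equation}\label{eq:Ibar}
\bar I\le k\bar\ell+\frac k2+C\sqrt k.
\end{equation}
Next, $(\theta_i,Z)$ has the law of $(\theta,Z)$, and $I(\theta_i;V_i\,|\,Z)\le I_i$. Lemma~\ref{lem:spread} with $j=k-1$, averaged over $i$, gives
\begin{equation*}
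(b-k)\,\bar\ell\le1+\bar I+2b\gamma+k\ln(3/\gamma).
\end{equation*}
Substituting \eqref{eq:Ibar}, we get $(b-2k)\bar\ell\le2b\gamma+Ck\ln(3/\gamma)$. By \eqref{eq:params}, $\bar\ell\le C\gamma$, and then $\bar I\le(1/2+C\gamma)k$.

The state $M_{t+k}$ is a function of $(Z,D)$, so $(\theta_i,Z,M_{t+k})$ has the law of $(\theta,Z,M_{t+k})$. Therefore
\begin{equation*}
S\ln2\ge\sum_{i=1}^kI(\theta_i;M_{t+k}\,|\,Z,\theta_{<i})\ge k\big(I(\theta;M_{t+k}\,|\,Z)-\bar I\big).
\end{equation*}
By \eqref{eq:params}, $I(\theta;M_{t+k}\,|\,Z)\le(1/2+C\gamma)k$. Using $B$ as a cover for the new state,
\begin{equation*}
\Psi_b(M_{t+k})\le K(Z,M_{t+k})+b\,\E\ln\rho\le\Psi_b(M_t)+1+I(\theta;M_{t+k}\,|\,Z)\le\Psi_b(M_t)+\Big(\frac12+C\gamma\Big)k.
\end{equation*}
We iterate this over $\lceil n/k\rceil$ blocks and apply \eqref{eq:ends}:
\begin{equation*}
\Big(\frac12+C\gamma\Big)(n+k)\ge(d-1-b)\ln(1/\varepsilon)-\ln d-b-2\ge(1-C\gamma)\,d\ln(1/\varepsilon).
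\end{equation*}
The last step uses $\varepsilon\le1/2$ and $\gamma d\ge d^{8/9}$. Since $k\le C\gamma d\ln(1/\varepsilon)$, the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:codebook}}

\begin{proof}
View $d\times d$ matrices as $J\times J$ arrays of $k\times k$ blocks, and let
\begin{equation*}
\mathcal E=\Big\{E:\ \|E_{ij}\|\le\frac{q^{\max\{i-j,0\}}}{2J}\ \text{ for all }i,j\Big\}.
\end{equation*}
Every $E\in\mathcal E$ has $\|E\|\le1/2$. It also has $\|\Lambda^{-1}E\Lambda\|\le1/2$, because the blocks of this matrix are $q^{j-i}E_{ij}$.

Let $\mathcal O$ be the unit ball of the operator norm in $\R^{d\times d}$. Multiplying block $(i,j)$ by $q^{\max\{i-j,0\}}/(2J)$ maps $\mathcal O$ into $\mathcal E$. Since $k^2\sum_{i>j}(i-j)=k^2(J^3-J)/6\le Jd^2/6$,
\begin{equation*}
\mathrm{vol}(\mathcal E)\ge(2J)^{-d^2}q^{Jd^2/6}\,\mathrm{vol}(\mathcal O).
\end{equation*}
For orthogonal $U$, the set $U(I+\mathcal E)$ has the volume of $\mathcal E$ and lies in $\frac32\mathcal O$. Let $\mathcal U$ be a maximal family of orthogonal matrices for which these sets are disjoint. Then $|\mathcal U|\le(3J)^{d^2}q^{-Jd^2/6}$.

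By maximality, every orthogonal $U$ satisfies $U(I+E)=\tilde U(I+E')$ for some $\tilde U\in\mathcal U$ and $E,E'\in\mathcal E$. The matrix
\begin{equation*}
\Lambda^{-1}\tilde U^\top U\Lambda=(I+\Lambda^{-1}E'\Lambda)(I+\Lambda^{-1}E\Lambda)^{-1}
\end{equation*}
has norm at most $3$, which is the required inclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
In this proof, $A_J$ denotes a constant that depends only on $J$ and may change from line to line. The constant $C_J$ is chosen at the end, larger than all of them. Let $m=k+\lceil k/J\rceil\le d$.

\paragraph{One round.}
Assume \eqref{eq:invariant} and $\rho>\varepsilon$. Write $e=(\theta-c)/\rho=\sum_jq^{j-1}U_jw_j$, where $\sum_j\|w_j\|^2\le1$. Let $X$ be the $m\times d$ matrix of new features. The vector of exact residuals is $Xe$.

We use two standard bounds. The singular values of an $m_1\times m_2$ standard Gaussian matrix with $m_1\ge m_2$ all lie within $\sqrt{m_2}+s$ of $\sqrt{m_1}$, except with probability $2e^{-s^2/2}$ \citep[Corollary~5.35]{v12}. A matrix with at most $d$ rows and columns, whose entries are independent, centered and bounded by $1$, has norm at most $C\sqrt d$, except with probability $2e^{-d}$ \citep[Theorem~4.4.5]{v18}.

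Given the past, $XU_1$ is an $m\times k$ standard Gaussian matrix. The entries of $\tilde X-X$ are independent, symmetric and bounded by $q^J$. Hence, except with probability $A_Je^{-d/A_J}$,
\begin{equation}\label{eq:good}
\|X\|\le3\sqrt d,\qquad\|\tilde X-X\|\le Cq^J\sqrt d,\qquad s_{\min}(XU_1)\ge\frac{\sqrt m-\sqrt k}2\ge\frac{\sqrt d}{A_J},
\end{equation}
where $s_{\min}$ is the smallest singular value.

Assume \eqref{eq:good}. As $v\ge2C_J$, the number $q$ is small enough that $s_{\min}(\tilde XU_1)\ge s_{\min}(XU_1)/2$. Therefore
\begin{equation*}
\|G\|\le A_J/\sqrt d,\qquad\|P\|\le A_J,\qquad PU_1=0,\qquad\|\tilde Xe-\tilde r\|\le Cq^J\sqrt d.
\end{equation*}
We have $e-G\tilde r=Pe+G(\tilde Xe-\tilde r)$, and rounding moves the center by at most $\rho q^J$. The new center $c'$ thus satisfies
\begin{equation*}
\frac{\theta-c'}\rho=\sum_{j=2}^Jq^{j-1}PU_jw_j+\eta,\qquad\|\eta\|\le A_Jq^J.
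\end{equation*}
By construction, $U_i'^\top PU_j=0$ for $2\le j\le i$. Hence $\|U_i'^\top(\theta-c')\|\le A_J\rho q^i$ for $i=1,\ldots,J$, and so $\theta-c'\in A_Jq\rho\,U'\Lambda\ball$. By Lemma~\ref{lem:codebook}, \eqref{eq:invariant} holds after the round, provided $2^{C_J}\ge3A_J$.

\paragraph{Number of rounds.}
The invariant holds initially, since $\ball\subseteq q^{1-J}U\Lambda\ball$. Each round lowers $\log_2\rho$ by $v-C_J$. After at most $N$ rounds we have $\rho\le\varepsilon$, and then $\|\theta-c\|\le\varepsilon$. A union bound over the rounds gives the failure probability.

\paragraph{Memory.}
The learner gives up if a feature vector or a residual has norm above $3\sqrt d$, or if the center has norm above $q^{-J}$. None of these happens while \eqref{eq:invariant} and \eqref{eq:good} hold.

A rounded feature vector is a point of $q^J\mathbb Z^d$ of norm at most $4\sqrt d$. By comparing volumes, there are at most $(C/q^J)^d$ such points. A rounded residual takes at most $C\sqrt d/q^J$ values. The buffer therefore needs at most
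\begin{equation*}
m\big((d+1)Jv+Cd\big)\le2vd^2+Cd^2
\end{equation*}
bits, where we used $m\le3k/2+1$ and $d\ge C_J$. The center is a point of an $\varepsilon q^J$-net of $q^{-J}\ball$, which needs at most $d(L+2Jv+2)\le dL+vd^2+2d$ bits. The radius is determined by the time index. Adding $\log_2|\mathcal U|$ gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The first case follows from Proposition~\ref{prop:kaczmarz} and Theorem~\ref{thm:small}. Now assume $d^2+dL\ll S\ll d^2L$.

For the lower bound, it suffices to consider learners with $n\le d^3L/S$. For them, $(n+d)/(dL)\le d^2/S+1/L\to0$. Theorem~\ref{thm:cumulative} gives $nS\ge(1/6-o(1))\,d^3L$.

For the upper bound, fix $J$. Let $d'$ be the least multiple of $J$ with $d'\ge d$. The learner can simulate dimension $d'$ by using its seed to append independent Gaussian coordinates to each feature vector, which corresponds to appending zeros to $\theta$. Take the largest $v$ for which the memory bound of Theorem~\ref{thm:upper} in dimension $d'$ is at most $S$. Then
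\begin{equation*}
v=(1+o(1))\frac{S}{(J/6+3)\,d^2},\qquad v\to\infty,\qquad v\ll L.
\end{equation*}
The number of rounds is at most $N=(1+o(1))L/v$. This is $o(d)$ because $S\gg dL$, so the failure probability tends to $0$. Each round uses $(1+1/J+o(1))\,d/J$ samples. Hence
\begin{equation*}
\limsup\ \frac{S\cdot n^*(d,S,\varepsilon)}{d^3L}\le\Big(1+\frac1J\Big)\Big(\frac16+\frac3J\Big).
\end{equation*}
Letting $J\to\infty$ completes the proof.
\end{proof}

\end{document}
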